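# A Sharp Threshold on the Number of Coordinate Blocks for Sparse Optimization with Partial Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far the gradient complexity of sparsity constrained finite-sum minimization can be reduced by splitting the coordinates into $k$ blocks, when the objective is accessed only through exact block partial gradients. A bound of $O((n+\kappa/k)\log(1/\epsilon))$ has been stated for this problem. We prove that no randomized algorithm attains it. Consider smooth convex components whose average is strongly convex, with condition number $\kappa$ and an $s^*$-sparse minimizer. If $\kappa$ and $s^*$ exceed a power of $\log(\kappa s^*)$, then every bound of the form $\widetilde O(n+\Gamma(\kappa,s^*)/k)$ must have $\Gamma=\widetilde\Omega((\kappa s^*)^2)$. We also give an algorithm that attains this numerator up to logarithmic factors.

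## 1 INTRODUCTION

Many estimators in high dimensional statistics solve a sparsity constrained problem
$$\min_\beta\ F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta)\quad\text{subject to}\quad\|\beta\|_0\le s,\tag{1.1}$$
where the $f_i:\mathbb R^d\to\mathbb R$ are convex and smooth and the target $\beta^*$ is $s^*$-sparse. When $n$ and $d$ are large, it is natural to sample coordinates as well as components.

Split the coordinates into $k$ equal blocks. A *query* specifies a component $i$, a block $B$ and any point $\beta$, and returns $\nabla_Bf_i(\beta)$ exactly. Function values are not returned. The *gradient complexity* of an algorithm is its maximum number of queries divided by $k$, so one full gradient costs $n$.

Chen and Gu (2016) proposed a variance reduced block coordinate method with hard thresholding. For batch size one they stated the gradient complexity
$$O\big((n+\kappa/k)\log(1/\epsilon)\big).\tag{1.2}$$
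According to (1.2), $\kappa$ blocks suffice to remove the condition number from the cost.

In this paper we show that, for globally smooth and strongly convex problems, the number of blocks needed for this is
$$k=\widetilde\Theta\big((\kappa s^*)^2\big).$$
This statement concerns guarantees that hold for all $n$, and assumes that $\kappa$ and $s^*$ are at least polylogarithmic in $\kappa s^*$.

Our main result is the lower bound. It holds for all adaptive randomized algorithms, even with dense queries and exact real arithmetic, and it shows that (1.2) cannot hold in general. The hard objective is not quadratic, and its dimension is polynomial in $\kappa s^*$. A short upper bound shows that the threshold is sharp.

Section 2 reviews related work. Section 3 constructs the hard example and Section 4 presents the matching algorithm. Section 5 states the theory and its implications, and Section 6 concludes. The proofs are in the appendices.

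**Notation.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, $e_j$ for a basis vector, and $x_B$ for the restriction of $x$ to $B$. Scalar functions act on vectors entrywise. The operator $\mathrm{HT}(x,s)$ keeps the $s$ entries of largest magnitude. The letters $c,C$ denote positive absolute constants, and tildes hide logarithmic factors. Throughout, $K=\kappa s^*$ and $\lambda=\log K$.

## 2 RELATED WORK

Hard thresholding with variance reduction solves (1.1) with gradient complexity $O((n+\kappa)\log(1/\epsilon))$ (Li et al., 2016). Without sparsity, Woodworth and Srebro (2016) proved lower bounds for all randomized methods that query whole component gradients. The coordinate lower bounds of Lan and Zhou (2018) and Arjevani and Shamir (2016) restrict the form of the algorithm. Loginov et al. (2026) determined the full-gradient complexity over the $\ell_1$ ball up to logarithms. None of these results determines how many blocks remove the condition number from a sparse problem.

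For $n=1$, de Vazelhes et al. (2022) find a sparse minimizer from $O(s^*\mathrm{poly}(\kappa)\log(1/\epsilon))$ function values. A threshold quadratic in $s^*$ therefore requires showing that partial gradients cannot cheaply simulate function values. This is the main difficulty below.

Our lower bound borrows several tools.

- The smoothed maximum comes from Nemirovski and Yudin (1983) and Guzmán and Nemirovski (2015).
- Hiding a common element among private ones is the idea of multiparty set disjointness (Bar-Yossef et al., 2004). The closest version is that of Kamath et al. (2021), where a constant fraction of the players hold the element. We prove a variant that allows block reads and exact linear measurements.
- Gaussian noise limits the information in a measurement, as in Price and Woodruff (2011).
- We use the interpolation conditions of Taylor et al. (2017), and a reduction to bounded queries in the spirit of Carmon et al. (2020).

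Our upper bound combines full-gradient snapshots (Johnson and Zhang, 2013), two-point estimates (Duchi et al., 2015), restarted $\ell_1$ methods (Agarwal et al., 2012) and Maurey's sampling argument.

## 3 A HARD EXAMPLE OF SPARSE OPTIMIZATION

The example has $T$ layers of $p\approx K/T^4$ hidden coordinates. The layers must be found roughly in order. One way to find a layer is to read a constant fraction of the $k$ blocks. The other is to perturb many coordinates and watch the partial derivatives at coordinates already found. We add decoys that make the second way cost about $p^2$ queries.

**Parameters.** Splitting the blocks further can only help an algorithm. We therefore replace $k$ by $10^4k$, and put $\alpha=10^{-4}$ and $N_0=\alpha k$.

Constants $c_0,C_1,C_2,c_3$ are fixed in this order in Appendix A. Let $w=\lceil20\log_2K\rceil$. Let $T$ be the largest multiple of $4w$ not exceeding $c_3T^*$, where $T^*$ is defined in (5.1). Set
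$$m=\lfloor s^*/T\rfloor,\quad g=\lfloor\kappa/(C_2T^3)\rfloor,\quad p=mg,\quad P=pT,\quad M=P^{12},\quad b=P^{60},\quad d=kb,$$
$$\gamma=\frac{c_0}{T^3},\quad q=\Big\lfloor\frac{\gamma Mp}{k}\Big\rfloor,\quad\eta=P^{-5},\quad\eta_1=\frac1{MT},\quad\sigma=d^{-5},\quad\nu=\frac1{200T^2}.$$

**The chain.** Let $\xi_1,\dots,\xi_T$ be independent, with a fixed smooth even density supported on $[-1,1]$. For $z\in\mathbb R^T$ define
$$\Phi(z)=\mathbb E\max\Big\{0,\ \max_{t\in[T]}\big(3(T+1-t)-z_t+\xi_t\big)\Big\},\qquad\phi_t(z)=-\partial_t\Phi(z)\big|_{z_t=0}.$$

An *index* is a pair $a=(t,l)\in[T]\times[p]$, and $t$ is its layer. A *path* $\pi\in[p]^T$ selects one index in each layer. For $u\in\mathbb R^P$ write $u[\pi]=(u_{t,\pi_t})_{t\in[T]}$, and put $G_0(u)=p\,\mathbb E_\pi\Phi(u[\pi])$ with $\pi$ uniform.

**The random data.** Draw the following independently:

- a uniform *hidden coordinate* $J_a\in[d]$ for each index $a$;
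- uniform paths $\pi^1,\dots,\pi^M$;
- fair bits $\zeta_{t,r,l}\in\{0,1\}$ and vectors $Z_{t,r}\sim N(0,I_d)$, for $t\in[T]$, $r\in[M]$, $l\in[p]$;
- a uniform $Y_{t,r,B,l}\in B$, for each $t$, $r$, block $B$ and $l\in[q]$.

The *slot* $(t,r,B,l)$ holds $J_{t,l}$ if $l\le p$, $\zeta_{t,r,l}=1$ and $J_{t,l}\in B$. Otherwise it holds the *decoy* $Y_{t,r,B,l}$. Let $X_{t,r}$ be $\sigma Z_{t,r}$ plus the sum of $e_j$ over the contents $j$ of the $kq$ slots of $(t,r)$.

**The function.** Fix a smooth $\varrho$ with $|\varrho|\le2$, $\varrho(y)=y$ for $|y|\le1$, and $\varrho(y)=0$ for $|y|\ge2$. Put
$$\rho(y)=\eta\varrho(y/\eta),\qquad\rho_1(y)=\eta_1\varrho(y/\eta_1),\qquad\theta(y)=y-\rho(y).$$
For $x\in\mathbb R^d$ let $u_a=x_{J_a}$, and set
$$\phi_{t,r}(u)=\phi_t(u[\pi^r]),\qquad\delta_{t,l}(u)=\mathbb E_\pi\phi_t(u[\pi])-\frac2M\sum_r\zeta_{t,r,l}\phi_{t,r}(u).$$
Define $V=V_0+V_1+V_2$ by
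$$V_0=G_0(\theta(u))+\langle\nabla G_0(\theta(u)),\rho(u)\rangle,\qquad V_1=\sum_a\delta_a(u)\rho(u_a),$$
$$V_2=-\frac2M\sum_{t,r}\phi_{t,r}(u)\Big\langle X_{t,r}-\sum_l\zeta_{t,r,l}e_{J_{t,l}},\ \rho_1(x)\Big\rangle.$$
Finally, let $h(0)=h'(0)=0$ and $h''(y)=C_1T\,\mathbf 1\{|y|\le2\eta\}+\nu\mathbf 1\{|y|\le4T\}$, and put
$$G(x)=V(x)+\sum_jh(x_j).\tag{3.1}$$

With high probability, $G$ is convex and is hard to decrease. In Appendix A.4 we modify it, away from the points an algorithm is likely to query, to obtain a strongly convex function with an $s^*$-sparse minimizer.

## 4 A MATCHING ALGORITHM

The algorithm relies on the symmetry of mixed partial derivatives. Moving coordinate $j$ changes the whole gradient, and this change can be sensed by querying only $\partial_jf_i$ at perturbed points.

Let $\tilde s$ be the sparsity level in Assumptions 5.1 and 5.2 below. Partition the coordinates into $D=\lceil d/(\tilde s-1)\rceil$ groups of size less than $\tilde s$. These groups are unrelated to the blocks.

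Given a snapshot $\tilde\beta$ and a point $\beta=\tilde\beta+\Delta$, draw $i\in[n]$ and $t\in[0,1]$ uniformly, $j$ with probability $|\Delta_j|/\|\Delta\|_1$, and $\xi\sim N(0,I_d)$. Put $z=\tilde\beta+t\Delta$. On each group $H$, set
$$v_H=\nabla_HF(\tilde\beta)+\|\Delta\|_1\,\mathrm{sign}(\Delta_j)\,\frac{\partial_jf_i(z+\omega\xi_H)-\partial_jf_i(z-\omega\xi_H)}{2\omega}\,\xi_H.\tag{4.1}$$
If $\Delta=0$, set $v=\nabla F(\tilde\beta)$. Once $\nabla F(\tilde\beta)$ is known, computing $v$ takes at most $2D$ queries.

**Algorithm 1.** Start with $\tilde\beta=0$ and $r=r_0$. Repeat the following stage $\ell$ times, then return $\tilde\beta$.

1. Compute $\nabla F(\tilde\beta)$, and set $\omega=cr/(\kappa d\sqrt{s^*})$.
2. Run $m_0=\lceil CK^2\log^3(2d)\rceil$ steps of entropic mirror descent on the ball $\|\beta-\tilde\beta\|_1\le\sqrt{2s^*}\,r$, using (4.1). The average iterate is a *candidate*.
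3. Repeat step 2 independently to obtain $\lceil C\log(2\ell)\rceil$ candidates. Select a candidate $\bar\beta$ within $r/6$ of more than half of them, or any candidate if none qualifies.
4. Set $\tilde\beta=\mathrm{HT}(\bar\beta,s^*)$ and halve $r$.

## 5 MAIN THEORY AND IMPLICATIONS

### 5.1 MAIN THEORETICAL RESULTS

We use the following conditions, as in Chen and Gu (2016), with $\kappa=L/\mu$.

**Assumption 5.1 (Restricted Smoothness).** Each $f_i$ is convex and differentiable, and $f_i(\beta+\Delta)\le f_i(\beta)+\langle\nabla f_i(\beta),\Delta\rangle+\frac L2\|\Delta\|^2$ for all $\beta$ and all $\|\Delta\|_0\le\tilde s$.

**Assumption 5.2 (Restricted Strong Convexity).** $F(\beta+\Delta)\ge F(\beta)+\langle\nabla F(\beta),\Delta\rangle+\frac\mu2\|\Delta\|^2$ for all $\beta$ and all $\|\Delta\|_0\le\tilde s$.

Let $\mathcal F(\kappa,s^*)$ consist of the problems that satisfy both assumptions for every $\tilde s$, and whose unconstrained minimizer $\beta^*$ is $s^*$-sparse. These problems have no statistical error, since $\nabla F(\beta^*)=0$.

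**Theorem 5.3 (Lower Bound).** Let $\kappa,s^*\ge2$ and $k\ge1$, and suppose that
$$T^*:=\min\Big\{\kappa^{1/3},\ \Big(\frac{s^*}{\lambda}\Big)^{1/2},\ \Big(\frac{\kappa s^*}{\lambda\sqrt k}\Big)^{1/8}\Big\}\ \ge\ C\lambda.\tag{5.1}$$
Then there is a dimension $d\le K^{62}$ with the following property. For every $n$ and every randomized algorithm with gradient complexity at most $cT^*/\lambda$, there is a problem in $\mathcal F(\kappa,s^*)$ on which the output satisfies
$$F(\hat\beta)-F(\beta^*)>\tfrac1{10}\big(F(0)-F(\beta^*)\big)$$
with probability at least $0.9$. The algorithm may know $L$, $\mu$ and $s^*$, and its output need not be sparse. The same holds in every larger dimension divisible by $k$.

**Theorem 5.4 (Upper Bound).** Suppose Assumptions 5.1 and 5.2 hold with $\tilde s\ge C\kappa s^*$, where $\tilde s>d$ is allowed. Let $\beta^*$ be any $s^*$-sparse vector with $\|\beta^*\|\le r_0$, and suppose
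$$C\sqrt{s^*}\,\|\nabla F(\beta^*)\|_\infty/\mu\le\epsilon,\qquad 0<\epsilon<r_0.$$
With $\ell=\lceil\log_2(r_0/\epsilon)\rceil$, Algorithm 1 returns an $s^*$-sparse vector within $\epsilon$ of $\beta^*$ with probability at least $0.9$. Its gradient complexity is
$$O\Big(\Big(n+\frac{D(\kappa s^*)^2\log^3(2d)\log(2\ell)}{k}\Big)\ell\Big).$$

**Remark 5.5.** On $\mathcal F(\kappa,s^*)$ we may take $D=1$ and $r_0=\|\nabla F(0)\|/\mu\le\kappa\|\beta^*\|$. Then $O(\log(\kappa/\epsilon))$ stages reduce the objective gap to an $\epsilon$ fraction of its initial value. Table 1 compares the resulting bounds.

Table 1: Gradient complexity on $\mathcal F(\kappa,s^*)$, omitting logarithmic factors.

| Result | Gradient complexity |
|---|---|
| Li et al. (2016) | $n+\kappa$ |
| Chen and Gu (2016), as stated | $n+\kappa/k$, ruled out by Theorem 5.3 |
| Theorem 5.4 | $n+(\kappa s^*)^2/k$ |
| Theorem 5.3, under (5.1) | at least $\min\{\kappa^{1/3},\sqrt{s^*},((\kappa s^*)^2/k)^{1/16}\}$ |

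### 5.2 IMPLICATIONS FOR BLOCK COORDINATE METHODS

**Corollary 5.6 (The Optimal Numerator).** Fix $a\ge0$ and put $A=16a+50$. Suppose that, for all $n$, $k$ and $d$, an algorithm reduces the objective gap tenfold on $\mathcal F(\kappa,s^*)$ with probability at least $1/2$, with gradient complexity at most
$$\big(n+\Gamma(\kappa,s^*)/k\big)\log^a(dK).$$
If $K$ is sufficiently large in terms of $a$, and $\min\{\kappa,s^*\}\ge\lambda^A$, then $\Gamma(\kappa,s^*)\ge\lfloor K^2/\lambda^A\rfloor$.

*Proof.* Take $n=1$ and $k=\lfloor K^2/\lambda^A\rfloor$. Then $T^*\ge\lambda^{a+3}$, so Theorem 5.3 gives $(1+\Gamma/k)(63\lambda)^a\ge c\lambda^{a+2}$. For large $K$ this forces $\Gamma\ge k$. ∎

The transition is polynomial. Fix $\delta>0$, and let $n=1$ and $\min\{\kappa,s^*\}\ge K^\delta$. With $k\ge K^2$ blocks, the cost of polylogarithmically many full gradients suffices. With $k\le K^{2-\delta}$ blocks, the cost is $\widetilde\Omega(K^{\delta/16})$.

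**Remark 5.7.** Take $n=1$, $k=\kappa$ and $s^*=\kappa^3$, and scale the initial gap to one. For $\epsilon=1/10$, the bound (1.2) is $O(1)$, whereas Theorem 5.3 gives $\Omega(\kappa^{1/3}/\log\kappa)$.

The discrepancy comes from the length $m_{\rm in}$ of the inner loop. The contraction factor in Theorem 5.4 of Chen and Gu (2016) is at least $36k\kappa/m_{\rm in}$, so that theorem needs $m_{\rm in}>36k\kappa$. Their Remark 5.6 uses an inner loop of length of order $\kappa$, which their Remark 5.5 derives only for $k=1$. Our result contradicts the stated complexity, and does not contradict their convergence theorem.

## 6 CONCLUSIONS

For smooth strongly convex problems with a sparse minimizer, accessed through partial gradients, the best numerator $\Gamma(\kappa,s^*)$ in a bound $\widetilde O(n+\Gamma/k)$ is $\widetilde\Theta((\kappa s^*)^2)$, once $\kappa$ and $s^*$ are at least polylogarithmic. These results count queries and not arithmetic operations.

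We have not shown that the exponents in (5.1) or the factor $D$ in Theorem 5.4 are optimal. Better bounds may hold for generalized linear models, or when the numerator is allowed to depend on $n$.

## A PROOF OF THEOREM 5.3

Taking $c_3$ small and then the constant in (5.1) large ensures that $g\ge1$ and
$$m\ge C_4T\lambda,\qquad p\ge C_4T^4\lambda\sqrt k,\qquad T\ge16w,\tag{A.1}$$
with $C_4$ and $T$ larger than any required constants. In particular $T^5\le P\le K$, $k\le P^2$, $q\ge2p$, and $\gamma Mp/2\le kq\le\gamma Mp$.

### A.1 REGULARITY

The function $\Phi$ is smooth, convex and nonnegative. It is a mollification of a function that is 1-Lipschitz in each variable, so its partial derivatives of orders one to four are bounded by $C$. Moreover,
$$\Phi(z)\ge3(T+1-t)-z_t,\qquad\Phi(0)\le3T+1,\qquad\Phi(4T\mathbf 1)=0.$$
The quantity $-\partial_t\Phi$ is the probability that piece $t$ attains the maximum. Comparing pieces gives two further facts.

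**(P1)** If $|z_{t'}|<1$ for some $t'<t$, then $\phi_t(z)=0$. Moving any coordinate within $(-1,1)$ leaves $\phi_t$ unchanged.

**(P2)** If $|z_t|<1$, then $\partial_t\Phi$ is locally independent of each coordinate with $|z_{t'}|\ge4T$.

Let $\mathcal E$ be the event that all of the following hold:

1. All the $J$'s and $Y$'s are distinct, and all entries of the $Z$'s are at most $d$ in magnitude.
2. Each index lies on at most $2M/p$ of the paths $\pi^r$, and each block contains at most $n_0=C(P/k+\lambda)$ hidden coordinates.
3. Every $\delta_a$ and each of its first partial derivatives is at most $\eta$ in magnitude on $\mathbb R^P$.

**Lemma A.1.** $\mathbb P(\mathcal E)\ge0.99$.

*Proof.* There are at most $2P^{25}$ positions, and any two coincide with probability at most $1/b$. Gaussian and Chernoff tail bounds give the rest of items 1 and 2.

Each function in item 3 is an average of $M$ independent bounded centered terms, and is $CT$-Lipschitz in $\ell_\infty$. By (P2), it suffices to bound it on $[-4T,4T]^P$. A grid of spacing $\eta/(CT)$ has $e^{CP\log P}$ points. At each point, Hoeffding's inequality bounds the probability of exceeding $\eta/2$ by $2e^{-cM\eta^2}=2e^{-cP^2}$. A union bound completes the proof. ∎

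**Lemma A.2.** On $\mathcal E$, the function $G$ is convex and $L_0$-smooth, where $L_0=CT\ge\max\{T,\sup h''\}$. For all $x$,
$$|V(x)-G_0(\theta(u))|\le p,\qquad\|\nabla V(x)\|^2\le CP,\qquad|\partial_{J_a}G(x)|\le C,\qquad|h'|\le5T\nu.$$

*Proof.* Fix $x$ and a direction $v$. Let $v_0$ and $v_1$ be the restrictions of $v$ to $\{j:|x_j|\le2\eta\}$ and $\{j:|x_j|\le4T\}$.

*The term $V_0$.* It is $p$ times the path average of $\Phi(\theta(z))+\langle\nabla\Phi(\theta(z)),\rho(z)\rangle$. Write $H=\nabla^2\Phi(\theta(z))$, and regard $\rho'$ and $\theta'$ as diagonal matrices. The Hessian of this expression is
$$H-\rho'H\rho'+\mathrm{diag}\big(\theta''(z_t)(H\rho(z))_t\big)+\theta'\,\nabla^3\Phi(\theta(z))[\rho(z)]\,\theta'.$$
Here $0\preceq H\preceq CT\,I$. We have $p\,\mathbb E_\pi\|y[\pi]\|^2=\|y\|^2$ for every $y\in\mathbb R^P$. After averaging, the two middle terms therefore contribute at most $CT\|v_0\|^2$ in magnitude. By (P2), the last contributes at most $CT^2\eta\|v_1\|^2$.

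*The term $V_1$.* Item 3 of $\mathcal E$ and (P2) give $|v^\top\nabla^2V_1v|\le C\|v_0\|^2+CP^2\eta\|v_1\|^2$.

*The decoys in $V_2$.* Items 1 and 2 and (P2) give
$$\sum_{t,r}\Big(\langle\nabla\phi_{t,r},v\rangle^2+|v^\top\nabla^2\phi_{t,r}v|\Big)\le\frac{CT^2M}{p}\|v_1\|^2.$$
The decoy sets are disjoint and have size at most $kq\le\gamma Mp$. The Hessian has three kinds of terms.

- Differentiating $\rho_1$ twice contributes at most $C\|v_0\|^2/(M\eta_1)=CT\|v_0\|^2$.
- Differentiating $\phi_{t,r}$ twice contributes at most $C(kq\eta_1/M)(T^2M/p)\|v_1\|^2\le C\gamma T\|v_1\|^2$.
- By Cauchy–Schwarz, the mixed terms contribute at most $CT\sqrt\gamma\,\|v_0\|\|v_1\|\le CT\|v_0\|^2+C\gamma T\|v_1\|^2$.

*The Gaussian part of $V_2$.* Its value, gradient and Hessian have norm at most $C\sigma Td^3\le C/d$. Its Hessian involves only $v_1$.

Choose $c_0$ small and then $C_1$ large. All terms other than $H$ then total at most $C_1T\|v_0\|^2+\nu\|v_1\|^2=\sum_jh''(x_j)v_j^2$ in magnitude. This proves convexity and smoothness.

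The decoys change the value by at most $4Tkq\eta_1\le4\gamma p$, and the other corrections to $G_0(\theta(u))$ total at most one. At a hidden coordinate, the derivatives of $V_0$ and $V_1$ are bounded by $C$. The decoy term there is at most $(C/M)(TM/p)kq\eta_1\le C\gamma$. Apart from the Gaussian part, the only other nonzero derivatives of $V$ are at the decoys. There are at most $TMkq$ of these, each of size at most $C/M$. The remaining bounds follow, using $|h'|\le2C_1T\eta+4T\nu$. ∎

### A.2 FINDING A COMMON ELEMENT AMONG DECOYS

The next lemma does not depend on the rest of the construction.

**Lemma A.3.** Split $[d]$ into $k$ blocks of size $b$, let $B(j)$ be the block containing $j$, and let $0<\sigma\le1$. For $r\in[M]$, put
$$X_r=\sum_B\sum_{l=1}^{q'}e_{Y_{r,B,l}}+\sigma Z_r,$$
with independent uniform $Y_{r,B,l}\in B$ and $Z_r\sim N(0,I_d)$. Draw $J$ uniformly from $[d]$. Independently for each $r$, with probability $1/2$, replace $Y_{r,B(J),1}$ by $J$.

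A deterministic adaptive procedure reads at most $\alpha k$ blocks, seeing every $X_r$ on them. It also makes at most $N_1$ exact measurements of the form $\langle X_r,v\rangle$. It then names a set $S$ with $|S|\le N_2$. If $A$ is the union of the blocks read, then
$$\mathbb P(J\in A\cup S)\le\alpha+\frac{2MN_2}{d}+\frac{N_1\log(3kq'/\sigma)+k}{kq'}.$$

*Proof.* Let $\mathbb P_0$ be the law without replacements, and let $\mathcal T$ be the transcript. Under $\mathbb P_0$, let $I(\mathcal T)$ be the relative entropy of the posterior of the $Y$'s outside $A$ with respect to their prior.

*Step 1: information outside the blocks read.* We claim that
$$\mathbb E_0I\le N_1\log(3kq'/\sigma)+k.\tag{A.2}$$

Fix a union of blocks $A_0$. Condition on the restriction $W$ of all the $X_r$ to $A_0$, which is independent of the outside data. Run the procedure, stopping if it tries to read outside $A_0$.

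Subtract the known part of each measurement. Orthonormalize the remaining measurement vectors successively for each $r$, and discard redundant ones. Given the outside $Y$'s and the past, each resulting answer has law $N(a,\sigma^2)$ for some $|a|\le kq'$. This density is everywhere at most $3kq'/\sigma$ times the density of $N(0,2(kq')^2)$.

Let $U_{A_0}$ be the product of these reference densities at the observed answers, divided by the density of the answers given $W$ alone. Then $\mathbb E_0U_{A_0}\le1$. On the event $A=A_0$, the transcript is equivalent to $W$ together with the answers. On that event, Bayes' rule gives
$$I\le N_1\log(3kq'/\sigma)+\log U_{A_0}.$$
Bound $U_A$ by $\sum_{A_0}U_{A_0}$, a sum of at most $2^k$ terms. Jensen's inequality yields (A.2).

*Step 2: information about one slot.* Put
$$\ell_r(j)=b\,\mathbb P_0(Y_{r,B(j),1}=j\mid\mathcal T),\qquad\psi(y)=y\log y-y+1.$$
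The average of $\ell_r$ over a block is one. The average of $\psi(\ell_r)$ over that block is the posterior relative entropy of its first slot. The $q'$ slots of a pair $(r,B)$ are exchangeable given $\mathcal T$. Relative entropy with respect to a product measure is superadditive, so
$$\frac1d\sum_r\sum_{j\notin A}\psi(\ell_r(j))\le\frac I{kq'}.\tag{A.3}$$

*Step 3: change of measure.* Regard a block read as $M$ observations. Each observation then concerns a single $X_r$. By induction over the observations, the data for different $r$ remain independent under $\mathbb P_0$ given $\mathcal T$.

Given $J=j$, the likelihood ratio of the data with respect to $\mathbb P_0$ is $\prod_r(1+b\mathbf 1\{Y_{r,B(j),1}=j\})/2$. The likelihood ratio of $\mathcal T$ is therefore $\prod_r(1+\ell_r(j))/2$.

Comparing second derivatives shows that $\log\frac{1+y}2\ge\frac{y-1}2-\frac{\psi(y)}4$ for $y\ge0$. Together with $e^x\ge1+x$, this gives
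$$\mathbb P(J\notin A\cup S)\ge\mathbb E_0\frac1d\sum_{j\notin A\cup S}\Big[1+\sum_r\Big(\frac{\ell_r(j)-1}2-\frac{\psi(\ell_r(j))}4\Big)\Big].$$
Since $\ell_r-1$ sums to zero on each block and $y-1\le\psi(y)+1$,
$$\sum_{j\notin A\cup S}(\ell_r(j)-1)=-\sum_{j\in S\setminus A}(\ell_r(j)-1)\ge-N_2-\sum_{j\notin A}\psi(\ell_r(j)).$$
Substituting (A.3) and (A.2) completes the proof. ∎

### A.3 BOUNDED QUERIES MAKE SLOW PROGRESS

Put $R=P^2$ and $N=TN_0/(4w)$. Call $z$ *bounded* if $\|z_B\|\le3R$ for every block $B$.

**Lemma A.4.** Consider any algorithm that makes $N$ bounded block queries to $G$. With probability at least $0.95$, the event $\mathcal E$ holds and every query point satisfies $V(z)\ge2P/3$.

*Proof.* Fix the algorithm's random bits.

*Step 1: a more informative process.* To *discover* an index $(t,l)$ is to reveal $J_{t,l}$, the bits $\zeta_{t,\cdot,l}$, and the set of $r$ with $\pi^r_t=l$. Simultaneous discoveries are made in a fixed order. Process a query $(z,B)$ as follows.

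1. Discover every index $a$ with $|z_{J_a}|\ge\eta_1$.
2. Declare layer $t$ *open* if some path $\pi^r$ has all its indices in layers before $t$ discovered.
3. For each open layer $t$, discover its indices located in $B$, and reveal every $X_{t,r}$ on $B$.
4. For each open layer $t$, reveal $\langle X_{t,r},\rho_1(z)\rangle$ for every $r$ whose path contains a discovered index located in $B$.

Let $\tau_t$ be the query at which layer $t$ opens, or $\infty$ if it never opens. Then $1=\tau_1\le\tau_2\le\cdots$.

We check that the revealed data determine $\nabla_BG(z)$. Near $z$, each undiscovered index $a=(t,l)$ satisfies $\theta(u_a)=0$ and $\rho(u_a)=\rho_1(u_a)=u_a$. By (P1), every $\phi_{t,r}$ and every $\delta_{t,l}$ is locally a known function of the discovered coordinates. Also by (P1), $\phi_{t,r}$ vanishes near $z$ when $t$ is not open. For undiscovered $a=(t,l)$,
$$\partial_aG_0(\theta(u))+\delta_a(u)=-\frac2M\sum_r\zeta_{t,r,l}\phi_{t,r}(u).$$
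Its contribution to $V_0+V_1$ thus cancels the term subtracted from $X_{t,r}$ in $V_2$. Hence, near $z$,
$$V(x)=V_{\rm known}(x)-\frac2M\sum_{t\text{ open}}\sum_r\phi_{t,r}(u)\langle X_{t,r},\rho_1(x)\rangle,\tag{A.4}$$
where $V_{\rm known}$ is determined by the discoveries. Items 3 and 4 supply everything needed to differentiate (A.4) on $B$.

*Step 2: one index is unlikely to be found quickly.* For each $(t,l)$, we claim that
$$\mathbb P\big(\mathcal E,\ (t,l)\text{ is discovered by query }\min\{\tau_t+N_0-1,N\}\big)\le2\alpha.\tag{A.5}$$

Condition on all the random data except $J_{t,l}$, the bits $\zeta_{t,\cdot,l}$, the vectors $Z_{t,\cdot}$, and the layer-$t$ variables $Y$ with slot number $l$ or greater than $p$. After subtracting the known slots, the $X_{t,r}$ have the law in Lemma A.3, with $q'=q-p+1\ge q/2$.

Define a procedure that runs the process, answering by (A.4), but never discovers $(t,l)$. It stops after query $\min\{\tau_t+N_0-1,N\}$, or just before it would exceed $N_1=2N_0n_0M/p$ measurements in layer $t$. It reads at most $N_0=\alpha k$ blocks of that layer. It names the set $S$ of all coordinates that reached magnitude $\eta_1$ in one of its queries. Boundedness gives $|S|\le9NkR^2/\eta_1^2\le9P^{33}$.

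This procedure agrees with the true process until $(t,l)$ is discovered. On $\mathcal E$, the measurement limit is not exceeded before then. So the event in (A.5) implies $J_{t,l}\in A\cup S$. By Lemma A.3, its probability is at most
$$\alpha+18P^{-15}+\frac{C(pT+k\lambda)\lambda T^3}{c_0p^2}.$$
This is at most $2\alpha$ by (A.1).

Call layer $t$ *fast* if more than $p/16$ of its indices are discovered by query $\min\{\tau_t+N_0-1,N\}$. Apply Markov's inequality twice. The probability that $\mathcal E$ holds and more than $T/8$ layers are fast is at most $256\alpha<0.03$.

*Step 3: paths cannot run ahead.* After the last query, discover all remaining indices in a fixed order. Rank the indices of each layer by order of discovery.

Fix all data except the paths. Given the ranks of the entries $\pi^r_t$, one can replay the process: the paths through the $i$th index discovered in a layer are those whose entry there has rank $i$. The map from path entries to ranks is therefore a bijection of $[p]^{M\times T}$. It follows that the ranks are independent and uniform.

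Divide the first $T/2$ layers into $T/(2w)$ windows of length $w$. A given path has at least $w/2$ ranks at most $p/16$ in a given window with probability at most $2^w16^{-w/2}=2^{-w}$. Except with probability $MT2^{-w}<0.01$, this happens for no path and no window.

*Step 4: counting windows.* Assume that $\mathcal E$ holds and that neither exceptional event of Steps 2 and 3 occurs. Suppose that $\tau_{T/2+1}\le N$.

Call the window starting at $t$ *short* if $\tau_{t+w}<\tau_t+N_0$. When layer $t+w$ opens, some path has all its indices in this window discovered. More than $w/2$ of them have rank above $p/16$. So a short window contains more than $w/2$ fast layers, and there are at most $T/(4w)$ short windows. The other windows give $\tau_{T/2+1}\ge1+TN_0/(4w)>N$, a contradiction.

Thus no layer in $(T/2,3T/4]$ opens. One of these layers is not fast, so at most $p/16$ of its indices are discovered during the $N$ queries. At every query, therefore,
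$$G_0(\theta(u))\ge p\cdot\frac{15}{16}\cdot\frac{3T}4\ge0.7P.$$
Lemma A.2 gives $V(z)\ge0.7P-p\ge2P/3$. ∎

### A.4 PLANTING A SPARSE MINIMIZER

Work on $\mathcal E$. Let $x^\circ$ equal $4T$ on the hidden coordinates and zero elsewhere. Then $V(x^\circ)=0$, so $G(x^\circ)=Ph(4T)\le P/10$. Also $\|\nabla G(x^\circ)\|^2\le CP$.

Split the indices into $mT$ fixed groups of size $g$. Independently of everything else, select one index uniformly from each group. Let $\beta^*$ equal $4Tg$ at the selected hidden coordinates and zero elsewhere, and put $\mu=\nu/g$. Then
$$\|\beta^*\|_0\le s^*,\qquad\mathbb E\beta^*=x^\circ,\qquad\mu\|\beta^*\|^2=0.08P,\qquad\|\beta^*\|<R,$$
where the expectation is over the selection. Define
$$\Omega=\{z\text{ bounded}:\ V(z)\ge2P/3,\ \langle\nabla G(z),\beta^*-x^\circ\rangle\le P/10\}.$$

A run on $G$ is independent of the selection. At each of its queries, the inner product above is a sum of $mT$ independent centered terms, each bounded by $CTg$. By Hoeffding's inequality, it exceeds $P/10$ with probability at most $e^{-cm/T}$. Since $N\le K^3$, (A.1) and Lemma A.4 give
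$$\mathbb P(\mathcal E\text{ holds and all }N\text{ queries lie in }\Omega)\ge0.9.\tag{A.6}$$

**Lemma A.5.** On $\mathcal E$, there is a convex $L_1$-smooth function $f$, with $L_1=2L_0$, that has the same values and gradients as $G$ on $\Omega$ and satisfies
$$f(\beta^*)=P/4,\qquad\nabla f(\beta^*)=-\mu\beta^*,\qquad\sup_{x,B}\|\nabla_Bf(x)\|\le CL_1R.$$

*Proof.* Consider the triples $(z_i,v_i,g_i)$ given by $(z,G(z),\nabla G(z))$ for $z\in\Omega$, together with $(\beta^*,P/4,-\mu\beta^*)$. We verify that
$$v_i\ge v_j+\langle g_j,z_i-z_j\rangle+\frac{\|g_i-g_j\|^2}{2L_1}\quad\text{for all }i,j.\tag{A.7}$$
Every convex $L_0$-smooth function satisfies this inequality with $L_0$ in place of $L_1$. This covers pairs in $\Omega$.

Let $z\in\Omega$, and put $E_z=\|\nabla G(z)+\mu\beta^*\|^2/(4L_0)$. The same inequality for $G$ at $x^\circ$ and $z$ gives
$$G(z)+\langle\nabla G(z),\beta^*-z\rangle+E_z\le G(x^\circ)+\frac P{10}+\frac{\|\nabla G(x^\circ)+\mu\beta^*\|^2}{2L_0}\le\frac P5+\frac{CP}T\le\frac P4.$$

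For the opposite direction, Lemma A.2 and $(h')^2\le2L_0h$ give $E_z\le CP/T+\sum_{j\text{ not hidden}}h(z_j)$. At each hidden coordinate, $h(z_j)+\mu\beta^*_jz_j\ge-8T^2\nu=-0.04$. Hence
$$G(z)+\mu\langle\beta^*,z\rangle-E_z\ge\frac{2P}3-0.04P-\frac{CP}T\ge\frac P4+\mu\|\beta^*\|^2.$$
This proves (A.7).

Now define
$$H(y)=\sup_j\Big\{v_j+\langle g_j,y-z_j\rangle+\frac{\|g_j\|^2}{2L_1}\Big\},\qquad f(x)=\min_y\Big\{H(y)+\frac{L_1}2\|x-y\|^2\Big\}.$$
The triples are bounded, so $H$ is finite. Its Moreau envelope $f$ is convex and $L_1$-smooth. By (A.7), piece $i$ attains the supremum at $y=z_i-g_i/L_1$. This $y$ is therefore the minimizer for $x=z_i$, which gives $f(z_i)=v_i$ and $\nabla f(z_i)=g_i$.

Each $g_j$ has norm at most $C\sqrt P+3L_0R$ on each block. The resulting blockwise Lipschitz bound passes to $H$ and then to $f$. ∎

### A.5 UNBOUNDED QUERIES AND COMPLETION OF THE PROOF

Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals one on $[0,2]$ and zero on $[3,\infty)$. Define $\Psi(x)_B=\chi(\|x_B\|/R)\,x_B$, so that $\Psi(x)$ is always bounded. Put
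$$F(x)=f(\Psi(x))+C_5L_1\sum_B(\|x_B\|-R)_+^2+\frac\mu2\|x\|^2,$$
and let every component $f_i$ equal $F$.

*Membership in the class.* Suppose first that $f$ is twice continuously differentiable. The Hessian of $f\circ\Psi$ is a positive semidefinite matrix of norm at most $CL_1$, plus a block diagonal term. That term vanishes on blocks with $\|x_B\|<2R$. On the other blocks its norm is at most $C\sup\|\nabla_Bf\|/R\le CL_1$.

The function $(\|x_B\|-R)_+^2$ is convex and 2-smooth, and its Hessian is at least $I$ when $\|x_B\|\ge2R$. So for a large constant $C_5$, the function $F$ is $\mu$-strongly convex and $CT$-smooth. For general $f$, mollify it, which preserves all the bounds used, and pass to the limit.

The condition number is at most $CT/\mu\le C'T^3g\le\kappa$ once $C_2\ge C'$. Lemma A.5 gives $\nabla F(\beta^*)=0$ and $F(\beta^*)=0.29P$. Thus $F\in\mathcal F(\kappa,s^*)$, with $L=\kappa\mu$ and $\mu$ independent of the random data.

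*Simulation.* One block query to $f$ at $\Psi(x)$ determines $\nabla_BF(x)$. Take an algorithm that makes at most $N-2$ queries. Simulate it with $G$ in place of $f$, and add queries at $0$ and $\Psi(\hat\beta)$.

By (A.6) and averaging, there is a realization of the construction in $\mathcal E$ for which all these queries lie in $\Omega$ with probability at least $0.9$ over the algorithm's random bits. Fix this realization and its $F$. Whenever all queries lie in $\Omega$, the simulated run is the actual run on $F$, and
$$F(\hat\beta)\ge G(\Psi(\hat\beta))\ge2P/3,\qquad F(0)=p\Phi(0)\le3.1P.$$
The ratio of the two objective gaps is at least $(2/3-0.29)/(3.1-0.29)>1/10$.

Finally, $(N-2)/k\ge\alpha T/(8w)\ge cT^*/\lambda$ and $d=kP^{60}\le K^{62}$. For larger dimensions, add coordinates that contribute $\mu x_j^2/2$. ∎

## B PROOF OF THEOREM 5.4

Consider a stage in which $\tilde\beta$ is $s^*$-sparse, $\|\tilde\beta-\beta^*\|\le r$ and $r\ge\epsilon$. Put $R_1=\sqrt{2s^*}\,r$. The ball in step 2 contains $\beta^*$.

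*The estimator.* Average the scalar multiplying $\xi_H$ in (4.1) over $i$, $j$ and $t$. By the fundamental theorem of calculus, the result is
$$\frac{F(\beta+\omega\xi_H)-F(\beta-\omega\xi_H)-F(\tilde\beta+\omega\xi_H)+F(\tilde\beta-\omega\xi_H)}{2\omega}.$$
By Assumption 5.1, this differs from $\langle\nabla F(\beta)-\nabla F(\tilde\beta),\xi_H\rangle$ by at most $L\omega\|\xi_H\|^2/2$. Hence $\|\mathbb Ev-\nabla F(\beta)\|_\infty\le CL\omega d$.

Assumption 5.1 makes $f_i$ convex and $L$-smooth on every affine coordinate subspace of dimension at most $\tilde s$. The difference quotient in (4.1) is therefore an odd, $L$-Lipschitz function of $\xi_H$. By Gaussian concentration, it is centered and sub-Gaussian with parameter $L$. Also $\|\nabla F(\tilde\beta)\|_\infty\le\|\nabla F(\beta^*)\|_\infty+Lr\le2Lr$. Cauchy–Schwarz and the usual bounds for sub-Gaussian maxima give
$$\mathbb E\|v\|_\infty^2\le B_0^2,\qquad B_0=CLR_1\log(2d).$$

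*Mirror descent.* Represent the ball as the convex hull of its $2d$ vertices. We use the standard regret bound for entropic mirror descent on the vertex weights (Nemirovski et al., 2009). If the supplied vectors satisfy $\mathbb E\|v_t\|_\infty^2\le B_0^2$, the step size $\sqrt{\log(2d)/m_0}/(R_1B_0)$ gives
$$\mathbb E\frac1{m_0}\sum_t\langle v_t,\beta_t-\beta^*\rangle\le CR_1B_0\sqrt{\log(2d)/m_0}.$$
By convexity, a candidate $\beta'$ satisfies
$$\mathbb EF(\beta')-F(\beta^*)\le\frac{CLs^*r^2\log^{3/2}(2d)}{\sqrt{m_0}}+CL\omega dR_1.\tag{B.1}$$

*From values to distances.* Every vector $y$ is a convex combination of the points $\pm\|y\|_1e_j$. Therefore
$$F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+\tfrac L2\|y\|_1^2.\tag{B.2}$$

Let $\Delta=\beta'-\beta^*$. Let $\hat\Delta$ be the average of $\tilde s$ independent vectors of the form $\pm\|\Delta\|_1e_j$, each with mean $\Delta$. Then $\hat\Delta-\Delta$ is a sum of $\tilde s$ independent centered increments of $\ell_1$ norm at most $2\|\Delta\|_1/\tilde s$. Applying (B.2) to them one at a time gives
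$$\mathbb EF(\beta^*+\hat\Delta)\le F(\beta')+2L\|\Delta\|_1^2/\tilde s.$$
Since $\hat\Delta$ is $\tilde s$-sparse, Assumption 5.2 and Jensen's inequality give
$$\frac\mu2\|\Delta\|^2\le F(\beta')-F(\beta^*)+\|\nabla F(\beta^*)\|_\infty\|\Delta\|_1+\frac{2L\|\Delta\|_1^2}{\tilde s}.$$

Take expectations, and use (B.1) and $\|\Delta\|_1\le2R_1$. Suitable constants in $m_0$, $\omega$ and the hypotheses give $\mathbb E\|\Delta\|^2\le r^2/1440$. So each candidate is within $r/12$ of $\beta^*$ with probability at least $0.9$.

*Selection and thresholding.* With probability at least $1-1/(10\ell)$, more than half of the candidates are within $r/12$ of $\beta^*$. Step 3 then selects a candidate within $r/4$ of $\beta^*$. Since $\mathrm{HT}(\bar\beta,s^*)$ is a nearest $s^*$-sparse vector to $\bar\beta$, it lies within $r/2$ of $\beta^*$.

A union bound over the stages proves the accuracy claim. Each stage uses $nk+O(Dm_0\log(2\ell))$ queries, which gives the stated complexity. ∎
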